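# The exact memory needed for superlinear convergence of a projection method under a constrained error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection method of Wang and Wang for monotone equations with convex constraints converges superlinearly if an error bound holds on a full neighbourhood of a solution. We determine what remains when the bound holds only on the constraint set, for monotone mappings with locally Lipschitz Jacobian. The convergence can then be merely linear, even on one of the original test problems. We therefore contract the projection region further, using the $m$ most recent cuts, and find the exact worst-case root-convergence factor in terms of $m$ and the rank $\rho$ and nullity $\nu$ of the Jacobian at the limit. For $\rho\ge3$ and $\nu\ge2$, it equals $1$ if $m<\rho$, $\cos(\pi/\rho)$ if $\rho\le m<2\rho$, and $0$ if $m\ge2\rho$. In $R^n$ with $n\ge5$, this method needs exactly $2n-4$ cuts to guarantee R-superlinear convergence.

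**Keywords** Projection method · Monotone equations · Constrained error bound · Superlinear convergence · Lower bound

**Mathematics Subject Classifications** 90C30 · 65H10

## 1 Introduction

Given a monotone mapping $F\colon R^n\to R^n$ and a nonempty closed convex set $C\subseteq R^n$, we study the system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

whose solution set is denoted by $S$. Since solutions may be singular or nonisolated, the usual regularity condition at $x^*\in S$ is the constrained error bound: for some $c>0$,

$$c\,\mathrm{dist}(x,S)\le\|F(x)\|\quad\text{for all } x\in C \text{ near } x^*. \tag{1.2}$$

Kanzow, Yamashita and Fukushima [7] proved quadratic convergence under (1.2) for a Levenberg–Marquardt method with constrained subproblems. For the variant that solves a linear system and then projects onto $C$, they required the inequality at infeasible points too. This requirement is strong, as it forces every zero of $F$ near $x^*$ to be feasible. R-linear convergence of the projected variant under weaker conditions was obtained in [2,3].

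A different approach, due to Solodov and Svaiter [10] and developed in [13,14], uses a regularized Newton step to produce a cut, that is, a half space containing $S$ but not the current iterate. Wang and Wang [12], following [11], project onto the intersection of $C$ with this cut. They obtain global convergence and local order $3/2$. Their error bound is also imposed on a full neighbourhood, and their Example 5.4 satisfies only (1.2).

This leaves two questions. Does their theorem hold under (1.2)? If not, how much further must the projection region be contracted? We answer both for the method that keeps the last $m$ cuts. The case $m=1$ is the method of [12] with exact Jacobians. Suppose that $F'$ is locally Lipschitz, that (1.2) holds at the limit $x^*$, and that $F'(x^*)$ has rank $\rho\ge1$ and nullity $\nu=n-\rho$. We prove that the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all such problems and runs is

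$$R^*(m,\rho,\nu)=\begin{cases}1,& m<\rho,\ \ \nu\ge1,\\ \cos(\pi/\rho),& 3\le\rho\le m<2\rho,\ \ \nu\ge2,\\ 0,&\text{otherwise.}\end{cases} \tag{1.3}$$

Thus, for $\rho\ge3$ and $\nu\ge2$, keeping $\rho$ cuts gives a linear rate independent of the constant in (1.2). The next $\rho-1$ cuts gain nothing in the worst case, and one more gives superlinear convergence. For $m=1$, and for $\nu=1$, we also find the sharp factor in terms of an angle associated with (1.2). The lower bounds are worst-case statements about the rule of keeping the most recent cuts. We make no claim about other rules for selecting or aggregating cuts.

The closest earlier use of a window of cuts is by Pang [8], for intersections of convex sets. He proved multi-step superlinear convergence for a sufficiently long window under regularity conditions, and gave a linearly convergent example in $R^3$ without memory. For the circumcentered-reflection method, which intersects an affine set with one supporting half space, a rate bound is given in [1] and the sharp rate for two subspaces in [4]. Theorem 4.1(1) is a counterpart of these results. To our knowledge, the exact thresholds in (1.3) and the constant $\cos(\pi/\rho)$ are new.

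Section 2 collects elementary tools. The algorithm and its global convergence appear in Sect. 3. Upper bounds on the rate are proved in Sect. 4, and matching examples are constructed in Sect. 5.

## 2 Preliminaries

For a nonempty closed convex set $\Omega$, the projection $P_\Omega$ satisfies

$$\langle x-P_\Omega[x],\,y-P_\Omega[x]\rangle\le0\quad\forall\,x\in R^n,\ y\in\Omega. \tag{2.1}$$

The tangent and normal cones at $x\in\Omega$ are written $T_\Omega(x)$ and $N_\Omega(x)$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. Recall that a continuous monotone mapping on $R^n$ has a closed convex zero set. Its Jacobian, where it exists, is positive semi-definite, though not necessarily symmetric.

**Lemma 2.1** *Let $J$ be positive semi-definite, $U=\ker J$ and $V=U^\perp$. There is a constant $M$ such that, for all $\mu>0$,*

$$\|(J+\mu I)^{-1}\|\le1/\mu,\qquad \|(J+\mu I)^{-1}v\|\le M\|v\|\quad\forall\,v\in V.$$

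*Proof* If $Ju=0$, then $\langle(J+J^\top)u,u\rangle=0$, so $J^\top u=0$. Hence $J$ and $J+\mu I$ map $V$ bijectively onto itself. Both estimates now follow from $\|(J+\mu I)z\|^2\ge\|Jz\|^2+\mu^2\|z\|^2$. □

The next lemma is classical; see Rankin [9].

**Lemma 2.2** *Let $v^0,\dots,v^N$ be nonzero vectors in a Euclidean space of dimension $\rho$, with $\langle v^i,v^j\rangle\le0$ for $i\ne j$.*

(1) *If $N\ge\rho$, then a nontrivial nonnegative combination of them vanishes.*

(2) *$N+1\le2\rho$.*

*Proof* For (1), write a linear dependence as $p=p'$, where $p$ and $p'$ are nonnegative combinations with disjoint index sets. Then $\|p\|^2=\langle p,p'\rangle\le0$, so both vanish.

For (2), project $v^1,\dots,v^N$ onto $(v^0)^\perp$. At most one projection is zero, and the pairwise inner products remain nonpositive. Induction on $\rho$ gives $N-1\le2(\rho-1)$. □

We also use a midpoint argument familiar from proofs of Fenchel's theorem [6].

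**Lemma 2.3** *If a nontrivial nonnegative combination of unit vectors $z^0,\dots,z^N$ vanishes, then the angles between consecutive vectors sum to at least $\pi$.*

*Proof* Otherwise the shortest arcs joining consecutive vectors form a spherical path of length less than $\pi$. Its midpoint has positive inner product with every $z^j$, which is impossible. □

## 3 Algorithm and convergence analysis

The following conditions are in force from now on.

**Assumption:**

(A1) $S\neq\emptyset$;

(A2) $F$ is monotone and differentiable on $R^n$, and $F'$ is locally Lipschitz continuous.

**Algorithm 3.1**

**Step 0.** Fix an integer $m\ge1$, parameters $\gamma_1,\gamma_2>0$, $\lambda,\beta\in(0,1)$, $\kappa_0\in[0,1)$, and a point $x^0\in C$. Put $k:=0$.

**Step 1.** Stop if $F(x^k)=0$. Otherwise put $\mu_k=\gamma_1\|F(x^k)\|^{1/2}$ and $\sigma_k=\min\{\kappa_0,\gamma_2\|F(x^k)\|^{1/2}\}$, and find $d^k$ such that

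$$r^k:=F(x^k)+(F'(x^k)+\mu_kI)d^k\quad\text{satisfies}\quad\|r^k\|\le\sigma_k\mu_k\|d^k\|. \tag{3.1}$$

**Step 2.** Let $y^k=x^k+t_kd^k$, where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ for which

$$-\langle F(y^k),d^k\rangle\ge\lambda(1-\sigma_k)\mu_k\|d^k\|^2. \tag{3.2}$$

**Step 3.** With $H_k^-=\{x\mid\langle F(y^k),x-y^k\rangle\le0\}$ and $I_k=\{j\ge0\mid k-m<j\le k\}$, compute

$$x^{k+1}=P_{\Omega_k}[x^k],\qquad\Omega_k=C\cap\bigcap_{j\in I_k}H_j^-. \tag{3.3}$$

Increase $k$ by one and return to Step 1.

*Remark 3.1* Let $m=1$, and let $H_k$ be the boundary of $H_k^-$. Since $x^k\in C\setminus H_k^-$, the point $x^{k+1}$ lies on $H_k$. By Pythagoras' theorem it equals $P_{C\cap H_k}[P_{H_k}[x^k]]$. This is the algorithm of [12] with $G_k=F'(x^k)$, the choice made in the experiments there.

A run that stops has found a solution, and we assign it the convergence factor $0$. Below we consider infinite runs. Global convergence follows by the argument of [10,12].

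**Theorem 3.1** *Under (A1)–(A2), Algorithm 3.1 is well defined, $\|x^k-s\|$ is nonincreasing for every $s\in S$, and $\{x^k\}$ converges to a point of $S$.*

*Proof* From (3.1),

$$-\langle F(x^k),d^k\rangle\ge(1-\sigma_k)\mu_k\|d^k\|^2,\qquad \frac{\|F(x^k)\|}{\|F'(x^k)\|+2\mu_k}\le\|d^k\|\le\frac{\|F(x^k)\|^{1/2}}{(1-\kappa_0)\gamma_1}.$$

If $L$ is a Lipschitz constant of $F$ on $[x^k,x^k+d^k]$, then (3.2) holds for every step size not exceeding $\min\{1,(1-\lambda)(1-\kappa_0)\mu_k/L\}$. Monotonicity gives $S\subseteq\Omega_k$. So the algorithm is well defined, and (2.1) yields

$$\langle x^k-x^{k+1},s-x^{k+1}\rangle\le0\quad\forall\,s\in S. \tag{3.4}$$

Hence $\|x^{k+1}-s\|^2\le\|x^k-s\|^2-\|x^{k+1}-x^k\|^2$. It follows that $\{x^k\}$, $\{d^k\}$ and $\{y^k\}$ are bounded and that $x^{k+1}-x^k\to0$.

If $\inf_k\|F(x^k)\|>0$, then $\mu_k$, $\|d^k\|$ and $t_k$ are bounded away from zero. This contradicts

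$$\|x^{k+1}-x^k\|\ge\mathrm{dist}(x^k,H_k^-)\ge\frac{\lambda(1-\kappa_0)t_k\mu_k\|d^k\|^2}{\|F(y^k)\|}.$$

Thus some cluster point belongs to $S$. The distance to that point is nonincreasing, so the whole sequence converges to it. □

## 4 Convergence rate

Let $x^*$ be the limit of $\{x^k\}$. We add one condition.

**Assumption:**

(A3) The constrained error bound (1.2) holds at $x^*$.

Put $J=F'(x^*)$, $U=\ker J$ and $V=U^\perp$, so that $\dim V=\rho$ and $\dim U=\nu$. The orthogonal components of a vector $z$ are denoted by $z_U$ and $z_V$. Let

$$e^k=x^k-x^*,\qquad\varepsilon_k=\|e^k\|,\qquad v^k=e^k_V,\qquad Q_N=\limsup_{k\to\infty}\frac{\varepsilon_{k+N}}{\varepsilon_k}.$$

Then $\limsup_k\varepsilon_k^{1/k}\le Q_N^{1/N}$ for each $N\geq 1$. Finally, define

$$K=T_C(x^*)\cap N_S(x^*),\qquad\omega=\min\{\|z_V\|\mid z\in K,\ \|z\|=1\}.$$

When $\nu\geq1$, the number $\omega$ is the sine of the smallest angle between the convex cone $K$ and $\ker J$.

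**Lemma 4.1** *Under (A1)–(A3), $\|F(x^k)\|\ge c\,\varepsilon_k/2$ for large $k$, every cluster point of $\{e^k/\varepsilon_k\}$ lies in $K$, and $\omega\ge c/\|J\|>0$.*

*Proof* Theorem 3.1 gives $\|x^*-s\|\le\|x^k-s\|$ for all $s\in S$. Taking $s=P_S[x^k]$ shows that $\varepsilon_k\le2\,\mathrm{dist}(x^k,S)$, which proves the first claim. Squaring the same inequality gives $2\langle e^k,s-x^*\rangle\le\varepsilon_k^2$. Together with $e^k\in T_C(x^*)$, this proves the second.

Let $z\in K$ be a unit vector. As $t\downarrow0$, there are points $x(t)=x^*+tz+o(t)$ in $C$, and $\mathrm{dist}(x(t),S)=t+o(t)$. Since $F(x(t))=tJz+o(t)$, (1.2) implies $c\le\|Jz\|\le\|J\|\|z_V\|$. □

The next lemma shows that, to leading order, the cut depends only on $v^k$.

**Lemma 4.2** *Assume (A1)–(A2) and fix $c'>0$. If $\|F(x^k)\|\ge c'\varepsilon_k$ and $\varepsilon_k$ is small enough, then $\|v^k\|\asymp\varepsilon_k$, $t_k=1$, and*

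$$H_k^-=\{x\mid\langle g^k,x-x^*\rangle\le\eta_k\},\qquad g^k=v^k+O(\varepsilon_k^{3/2}),\quad\eta_k=O(\varepsilon_k^{5/2}).$$

*The threshold and the constants depend only on $F$, $x^*$, $c'$ and the parameters.*

*Proof* We omit the index $k$. Since $F(x)=Jv+O(\varepsilon^2)$, we have $\|v\|\asymp\|F(x)\|\asymp\varepsilon$. Therefore $\mu\asymp\varepsilon^{1/2}$ and $r=O(\varepsilon\|d\|)$. As $F'(x)=J+O(\varepsilon)$, (3.1) becomes

$$(J+\mu I)(d+v)=\mu v+O(\varepsilon^2+\varepsilon\|d\|).$$

By Lemma 2.1, $d+v=O(\varepsilon^{3/2}+\varepsilon^{1/2}\|d\|)$, whence $d=-v+O(\varepsilon^{3/2})$. Consequently,

$$F(x+d)=r-\mu d+O(\varepsilon^2)=\mu\big(v+O(\varepsilon^{3/2})\big).$$

So $-\langle F(x+d),d\rangle=\mu\|d\|^2(1+O(\varepsilon^{1/2}))$, and the unit step is accepted. Take $g=F(y)/\mu$ and $\eta=\langle g,y-x^*\rangle$. The estimate for $\eta$ follows from $y-x^*=e_U+O(\varepsilon^{3/2})$ and $v\perp e_U$. □

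If $0<j-i\le m$, then $x^j\in H_i^-$ and $\varepsilon_j\le\varepsilon_i$. The two lemmas thus give a constant $M_1$ such that, for large $i$,

$$\langle v^i,v^j\rangle\le M_1\varepsilon_i^{5/2}\qquad(0<j-i\le m). \tag{4.1}$$

**Lemma 4.3** *Suppose that (A1)–(A3) hold and $Q_N>0$. Then there are unit vectors $z^0,\dots,z^N\in K$ such that, with $c_j=\langle z^j,z^{j+1}\rangle$,*

$$\langle z^i_V,z^j_V\rangle\le0\quad(0<j-i\le m),\qquad 0<c_j\le\langle z^j_U,z^{j+1}_U\rangle,\qquad Q_N\le\prod_{j=0}^{N-1}c_j.$$

*Proof* Choose a subsequence along which $\varepsilon_{k+N}/\varepsilon_k\to Q_N$, $e^{k+j}/\varepsilon_{k+j}\to z^j$ and $\varepsilon_{k+j+1}/\varepsilon_{k+j}\to\ell_j$. The numbers $\ell_0,\dots,\ell_{N-1}$ are positive with product $Q_N$, and $z^j\in K$ by Lemma 4.1.

Along this subsequence $\varepsilon_{k+j}\asymp\varepsilon_k$, so (4.1) gives the first assertion. This in turn gives $c_j\le\langle z^j_U,z^{j+1}_U\rangle$. Finally, (3.4) with $s=x^*$ reads $\langle e^k,e^{k+1}\rangle\ge\varepsilon_{k+1}^2$, so $c_j\ge\ell_j$. □

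We can now prove the upper bounds.

**Theorem 4.1** *Suppose that (A1)–(A3) hold.*

(1) *For every $m\geq1$, $Q_1\le\dfrac{1-\omega^2}{1+\omega^2}$.*

(2) *If $\nu=1$, then $Q_{m+1}^{1/(m+1)}\le\dfrac{1-\omega^2}{1+m\omega^2}$.*

(3) *Let $m\ge\rho$. If $\rho\le2$ or $\nu\le1$, then $Q_\rho=0$. Otherwise $Q_\rho^{1/\rho}\le\cos(\pi/\rho)$.*

(4) *If $m\ge2\rho$, then $\varepsilon_{k+2\rho}=O(\varepsilon_k^{3/2})$.*

*Proof* In (1)–(3) we may assume that the relevant $Q_N$ is positive and use the vectors of Lemma 4.3.

(1) Since $z^0+z^1\in K$,

$$2c_0\le\|z^0_U\|^2+\|z^1_U\|^2=2-\|z^0_V\|^2-\|z^1_V\|^2\le2-\|z^0_V+z^1_V\|^2\le2-2\omega^2(1+c_0).$$

Solving for $c_0$ proves the claim.

(2) Identify $U$ with $R$. The numbers $u_j=z^j_U$ are nonzero and of one sign, which we take to be positive. Put $s_j=u_j^2/\|z^j_V\|^2$, so that $u_j^2=s_j/(1+s_j)$.

Let $I$ be either $\{0,\dots,m\}$ or $\{1,\dots,m+1\}$, and let $s=\sum_{j\in I}s_j$. The vector $z=\sum_{j\in I}u_jz^j/\|z_V^j\|^2$ lies in $K$ and has $\|z_U\|=s$ and $\|z_V\|^2\le s$. Since $\omega^2\|z_U\|^2\le(1-\omega^2)\|z_V\|^2$, we get $s\le(1-\omega^2)/\omega^2$. The function $\log(t/(1+t))$ is increasing and concave, so

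$$\prod_{j\in I}u_j^2\le\Big(\frac{s}{m+1+s}\Big)^{m+1}\le\Big(\frac{1-\omega^2}{1+m\omega^2}\Big)^{m+1}.$$

Apply this for both choices of $I$ in $Q_{m+1}\le\prod_{j=0}^mu_ju_{j+1}$.

(3) The vectors $z_V^0,\dots,z_V^\rho$ are nonzero and have pairwise nonpositive inner products. By Lemma 2.2(1), some nontrivial nonnegative combination $z$ of $z^0,\dots,z^\rho$ has $z_V=0$. As $z\in K$ and $\omega>0$, it follows that $z=0$.

The inequalities $\langle z_U^j,z_U^{j+1}\rangle>0$ exclude $\nu=0$. They also exclude $\nu=1$, for then all $z_U^j$ would lie on one open half line and $z_U$ would be nonzero.

By Lemma 2.3, the $\rho$ acute angles $\arccos c_j$ sum to at least $\pi$. Hence $\rho\ge3$. Since $\log\cos$ is decreasing and concave on $[0,\pi/2)$, we also obtain $\prod_jc_j\le\cos^\rho(\pi/\rho)$.

(4) By Lemma 2.2(2) and compactness, there is $\chi>0$ such that among any $2\rho+1$ unit vectors of $V$, two have inner product at least $\chi$. For large $k$, (4.1) therefore provides indices $k\le i<j\le k+2\rho$ with

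$$\chi\|v^i\|\|v^j\|\le M_1\varepsilon_i^{5/2}.$$

By Lemma 4.2, $\varepsilon_j=O(\varepsilon_i^{3/2})$. The result follows because $\{\varepsilon_k\}$ is nonincreasing. □

*Remark 4.1* Suppose that the error bound holds on a full neighbourhood, as in [12]. The proof of Lemma 4.1 then gives $\|Jz\|\ge c\|z\|$ on all of $N_S(x^*)$. Differentiating $F$ along segments of $S$ shows that $S-x^*\subseteq U$. So $z\in N_S(x^*)$ implies $z_U\in N_S(x^*)$, and hence $z_U=0$. That hypothesis therefore forces the extreme value $\omega=1$, for which part (1) recovers Q-superlinear convergence.

## 5 Examples and lower bounds

We first design slow orbits for idealized cuts. We then construct a mapping on which the algorithm follows such an orbit closely from its first iteration. Prescribing the iterates and interpolating afterwards is a standard device for lower bounds; see, e.g., [5].

Write $x=(v,u)\in R^\rho\times R^\nu$. Let $D$ be a product of $\rho$ sets, each equal to $R$, $R_+$ or $\{0\}$, and let $B\colon R^\rho\to R^\nu$ be linear. Put

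$$C=\{(v,Bv)\mid v\in D\},\qquad\langle v,w\rangle_B=\langle v,w\rangle+\langle Bv,Bw\rangle.$$

Euclidean projections between points of $C$ and convex subsets of $C$ correspond to projections in the inner product $\langle\cdot,\cdot\rangle_B$. Given signed coordinate vectors $f_0,f_1,\dots$ of $R^\rho$, let $\Pi_k$ be the projection in this inner product onto the cone

$$D_k=\{v\in D\mid\langle f_j,v\rangle\le0,\ j\in I_k\}.$$

We call these data a *model with factor* $q\in(0,1)$ if there are an index $k_0$, a number $\alpha>0$ and points $w^k\in D$ such that:

(M1) $w^{k+1}=\Pi_kw^k$ and $\langle f_k,w^k\rangle>0$ for all $k$, and $w^k=q^kf_k$ for $k\ge k_0$;

(M2) $\Pi_kv\in R_+f_{k+1}$ whenever $k\ge k_0$ and $\|v-f_k\|\le\alpha$.

**Proposition 5.1** *Fix the parameters of Algorithm 3.1 and a model with factor $q$. There are a mapping $F$ and a point $x^0\in C$ such that (A1)–(A3) hold, $S=\{0\}$, $F'(0)=\mathrm{diag}(I_\rho,0)$, and the run with $r^k=0$ satisfies $\varepsilon_k\asymp q^k$.*

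*Proof* **(a) Shifted cuts.** For numbers $\delta_j\ge0$, let $\Pi_k^\delta$ be the projection in $\langle\cdot,\cdot\rangle_B$ onto $\{v\in D\mid\langle f_j,v\rangle\le\delta_j,\ j\in I_k\}$. We claim that, uniformly in $v$ and $k$,

$$\|\Pi_k^\delta v-\Pi_kv\|=O(\Delta),\qquad\Delta=\max_{j\in I_k}\delta_j. \tag{5.1}$$

Both sets are boxes. Their infinite endpoints agree, and their finite endpoints differ by at most $\Delta$. Call the two projections $p$ and $p'$, and put $g=(I+B^\top B)(p-v)$ and $g'=(I+B^\top B)(p'-v)$.

Suppose $g_i>g_i'$. Then either $g_i>0$ and $p_i$ is at its lower endpoint, or $g'_i<0$ and $p_i'$ is at its upper endpoint. In both cases $p_i-p_i'\le\Delta$. By symmetry, $(g_i-g_i')(p_i-p_i')\le\Delta|g_i-g_i'|$ for every $i$. Summation gives $\|p-p'\|_B^2\le\Delta\|g-g'\|_1$, which implies (5.1).

**(b) The iterates.** For small $\tau>0$, put $s_k=\tau q^k$ and $v^0=\tau w^0$, and define recursively

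$$\xi_k=\langle f_k,v^k\rangle,\qquad\mu_k=\gamma_1\|v^k\|^{1/2},\qquad\delta_k=\frac{\mu_k\|v^k\|^2}{\xi_k},\qquad v^{k+1}=\Pi_k^\delta v^k.$$

We show that $\xi_k>0$ and that, with constants independent of $k$ and $\tau$,

$$v^k=\tau w^k+O(\tau^{1/2}s_k)\quad(k\ge0), \tag{5.2}$$

$$v^k=\xi_kf_k+O(s_k^{3/2})\quad(k\ge k_0). \tag{5.3}$$

Fix $\alpha'\in(0,\alpha]$ with $2\alpha'\le\inf_jq^{-j}\langle f_j,w^j\rangle$. Assume inductively that $\|v^j-\tau w^j\|\le\alpha's_j$ for $j\le k$. For these $j$ we have $\xi_j>0$, $\xi_j\asymp\|v^j\|\asymp s_j$ and $\delta_j\asymp s_j^{3/2}$. Since $m$ is fixed, (5.1) gives

$$v^{j+1}=\Pi_jv^j+O(s_j^{3/2})\qquad(j\le k). \tag{5.4}$$

The maps $\Pi_j$ are positively homogeneous and uniformly Lipschitz. Hence $v^j=\tau w^j+O(\tau^{3/2})$ for $j\le\min\{k+1,k_0\}$, which proves the required estimates at these indices.

For $k_0\le j\le k$, (M2) and (5.4) prove (5.3) at index $j+1$. Substituting (5.3) at index $j$ into (5.4), and using $\Pi_jf_j=qf_{j+1}$, we obtain

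$$\frac{\xi_{j+1}}{s_{j+1}}=\frac{\xi_j}{s_j}+O(s_j^{1/2}).$$

The errors sum to $O(\tau^{1/2})$, so (5.2) holds up to index $k+1$. For small $\tau$, this closes the induction.

**(c) Separation.** We claim that there are a fixed $\kappa\in(0,1)$ and arbitrarily small values of $\tau$ for which the balls

$$W_k=\{v\mid\|v-v^k\|\le\kappa\|v^k\|\}$$

are pairwise disjoint and contain none of the points $\delta_jf_j$.

Since $w^k\notin D_k$, the norms $\|w^k\|_B$ strictly decrease, so the $w^k$ are distinct. Also $\|w^k\|=q^k$ for $k\geq k_0$. Hence

$$\inf_{j\ne k}\frac{\|w^j-w^k\|}{\|w^j\|+\|w^k\|}>0.$$

By (5.2), the balls are disjoint whenever $\kappa$ and $\tau$ are small.

Next, (5.2) gives

$$\log_q\frac{\delta_j}{\|v^k\|}=\frac12\log_q\tau+\frac32j-k+\zeta_{jk}+O(\tau^{1/2}),$$

where $\zeta_{jk}$ is independent of $\tau$ and depends on the indices only through $\min\{j,k_0\}$ and $\min\{k,k_0\}$. Choose a real $\zeta$ such that none of the finitely many numbers $\zeta+\zeta_{jk}$ is an integer multiple of $1/2$. Take $\tau=q^{2(\zeta+l)}$ with $l$ a large integer. Then $\delta_j/\|v^k\|$ stays away from $1$, uniformly in $j$, $k$ and $l$. This proves the claim.

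**(d) The mapping.** Put

$$p^k=v^k-\delta_kf_k,\qquad h^k=\delta_kf_k-\mu_kp^k,\qquad E_k=\frac{h^k(p^k)^\top}{\|p^k\|^2}.$$

Then

$$(I+E_k+\mu_kI)p^k=v^k. \tag{5.5}$$

For all $k$ we have $\|p^k\|\asymp s_k$ and $h^k=O(s_k^{3/2})$, so $\|E_k\|=O(\tau^{1/2})$.

For $k\ge k_0$, the remainder in (5.3) is orthogonal to $f_k$. Hence $\delta_k=\mu_k(\xi_k+O(s_k^2))$ and

$$h^k=(\delta_kf_k-\mu_kv^k)+\mu_k\delta_kf_k=O(s_k^2).$$

Thus $\sup_k\|E_k\|/s_k<\infty$ for each fixed small $\tau$.

Let $\psi$ be a smooth scalar function that is supported in the unit ball and equals $1$ near the origin. Define

$$\Phi(v)=v+\sum_{k\ge0}\psi\Big(\frac{v-v^k}{\kappa\|v^k\|}\Big)E_k(v-v^k),\qquad F(v,u)=(\Phi(v),0).$$

The $k$th summand is supported in $W_k$. Its first derivative is $O(\|E_k\|)$ and its second derivative is $O(\|E_k\|/s_k)$. The series therefore converges in $C^1$. As the supports are disjoint, its partial sums have uniformly bounded second derivatives, so $\Phi'$ is Lipschitz continuous.

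Moreover, $\Phi(0)=0$, $\Phi'(0)=I$, and $\|\Phi'-I\|\le1/2$ everywhere if $\tau$ is small. Hence $F$ is monotone, and on $C$ we have

$$\|F(x)\|\ge\frac{\|v\|}2\ge\frac{\|x\|}{2\sqrt{1+\|B\|^2}}.$$

This proves (A1)–(A3) with $S=\{0\}$.

**(e) The run.** By (c),

$$\Phi(v^k)=v^k,\qquad\Phi'(v^k)=I+E_k,\qquad\Phi(\delta_kf_k)=\delta_kf_k.$$

Start at $x^0=(v^0,Bv^0)$. Suppose that the run has reached $x^k=(v^k,Bv^k)$ with earlier cuts $\langle f_j,v\rangle\le\delta_j$. By (5.5), Step 1 gives $d^k=(-p^k,0)$, and

$$-\langle F(x^k+d^k),d^k\rangle=\mu_k\|v^k\|^2-\delta_k^2=\mu_k\|d^k\|^2\big(1+O(\tau^{1/2})\big).$$

For small $\tau$, Step 2 accepts $t_k=1$. The new cut is then $\langle f_k,v\rangle\le\delta_k$, and Step 3 yields $x^{k+1}=(v^{k+1},Bv^{k+1})$. The proposition follows by induction and (5.2). □

We apply the proposition to two models. In both cases $K=C$, because $C$ is a cone and $S=\{0\}$.

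**Example 5.1** Let $1\le m<\rho$ and $\nu\ge1$. Let $f_0,\dots,f_m$ be distinct coordinate vectors, repeated with period $m+1$, and let $D=\mathrm{cone}(f_0,\dots,f_m)$. Choose $b\in R^\nu$ of norm $a>0$, and put $Bv=(\sum_iv_i)b$.

For $k\ge m$, the cone $D_k$ is the ray $R_+f_{k+1}$. So (M2) holds with $k_0=m$, and

$$\Pi_kf_k=qf_{k+1},\qquad q=\frac{a^2}{1+a^2}.$$

For $k<m$ we have $D_k=\mathrm{cone}(f_{k+1},\dots,f_m)$. By permutation symmetry, $\Pi_k(f_k+\dots+f_m)$ is a multiple of $f_{k+1}+\dots+f_m$. The multiple is positive because these two sums have positive $B$-inner product. Thus (M1) holds with $w^0$ a suitable positive multiple of $f_0+\dots+f_m$.

The Cauchy–Schwarz inequality gives $\omega^2=1/(1+(m+1)a^2)$. Therefore

$$q=\frac{1-\omega^2}{1+m\omega^2},$$

and every $\omega\in(0,1)$ occurs.

The second model visits the $2\rho$ coordinate half axes in turn. Its component in $\ker J$ rotates through $\pi/\rho$ at each step, as suggested by the proof of Theorem 4.1(3).

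**Example 5.2** Let $3\le\rho\le m<2\rho$ and $\nu\ge2$. Take $D=R^\rho$, let $f_0,\dots,f_{\rho-1}$ be the coordinate vectors, and put $f_{k+\rho}=-f_k$. With $\theta=\pi/\rho$ and $a\ge1/\sin\theta$, define

$$Bf_k=b_k:=a(\cos k\theta,\ \sin k\theta)^\top\in R^2\subseteq R^\nu,\qquad q=\frac{a^2}{1+a^2}\cos\theta.$$

This is consistent because $b_{k+\rho}=-b_k$. We verify (M1)–(M2) with $k_0=\rho-1$.

*The periodic part.* For $k\ge\rho-1$, the set $I_k$ consists of at least $\rho$ and at most $2\rho-1$ consecutive indices ending at $k$. Hence

$$R_+f_{k+1}\subseteq D_k\subseteq\mathrm{cone}(f_{k+1},\dots,f_{k+\rho}).$$

We have $\langle f_k-qf_{k+1},f_{k+1}\rangle_B=0$. For $2\le j\le\rho$, the identity $a^2(\cos\theta-q)=q$ gives

$$\begin{aligned}\langle f_k-qf_{k+1},f_{k+j}\rangle_B&\le a^2\cos j\theta-qa^2\cos((j-1)\theta)\\&=q\cos((j-1)\theta)-a^2\sin\theta\,\sin((j-1)\theta)\\&\le q-1<0.\end{aligned}$$

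So the projection of $f_k$ onto the larger cone is $qf_{k+1}$, and therefore $\Pi_kf_k=qf_{k+1}$.

The strict inequalities persist if $f_k$ is replaced by a nearby $v$, and $qf_{k+1}$ by the projection of $v$ onto $R_+f_{k+1}$. This proves (M2), with $\alpha$ independent of $k$ by periodicity.

*The initial part.* It remains to reach this orbit from an empty memory. For $0\le k\le\rho-2$, let $L_k=\mathrm{span}(f_{k+1},\dots,f_{\rho-1})$, so that

$$D_k=L_k-\mathrm{cone}(f_0,\dots,f_k).$$

Let $n_k$ be the vector in $f_k+L_k$ that is $B$-orthogonal to $L_k$. Starting from $w^{\rho-1}=q^{\rho-1}f_{\rho-1}$, define $w^k=w^{k+1}+n_k$ backwards. Then $w^{k+1}\in L_k$ and $\langle f_k,w^k\rangle=1$. To obtain $\Pi_kw^k=w^{k+1}$, it suffices to show that $\langle n_k,f_j\rangle_B\ge0$ for $0\le j\le k$.

For $j=k$, this inner product is $\|n_k\|_B^2$. For $j<k$, it is $\langle Bn_k,b_j\rangle$. By orthogonality, the coefficient of $f_i$ in $n_k$ is $-\langle Bn_k,b_i\rangle$ for $k<i<\rho$. Therefore

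$$Bn_k=A^{-1}b_k,\qquad A=I_2+\sum_{k<i<\rho}b_ib_i^\top.$$

The adjugate of $A$ is obtained by rotating each $b_i$ through a right angle. It follows that

$$\begin{aligned}(\det A)\langle Bn_k,b_j\rangle&=a^2\cos((k-j)\theta)+a^4\sum_{k<i<\rho}\sin((i-j)\theta)\sin((i-k)\theta)\\&\ge-a^2+a^4\sin^2\theta\ge0.\end{aligned}$$

Here the sum is nonempty and each sine is at least $\sin\theta$. This proves (M1).

The two examples complete our main result.

**Theorem 5.1** *Fix the parameters of Algorithm 3.1 and integers $\rho\ge1$, $\nu\ge0$. Consider all problems and runs satisfying (A1)–(A3) for which $F'(x^*)$ has rank $\rho$ and nullity $\nu$.*

(1) *The supremum of $\limsup_k\varepsilon_k^{1/k}$ is the number $R^*(m,\rho,\nu)$ in (1.3).*

(2) *Suppose that $m<\rho$, $\nu\ge1$, and either $m=1$ or $\nu=1$. If $\omega\in(0,1)$ is also prescribed, then the supremum equals $(1-\omega^2)/(1+m\omega^2)$ and is attained.*

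*Proof* The upper bound $1$ is trivial. The other upper bounds follow from Theorem 4.1, since $\omega=1$ when $\nu=0$. For the lower bounds in (1), apply Proposition 5.1 to Examples 5.1 and 5.2 and let $a\to\infty$. For (2), use Example 5.1 with the prescribed $\omega$. □

**Corollary 5.1** *The least $m$ for which every run of Algorithm 3.1 in $R^n$ satisfying (A1)–(A3) terminates or converges R-superlinearly is*

$$1\ \ (n\le2),\qquad 2\ \ (n=3),\qquad 3\ \ (n=4),\qquad 2n-4\ \ (n\ge5).$$

*Proof* Rank zero admits no infinite run, by Lemma 4.1. For the other ranks, maximize the threshold in (1.3) over $\rho+\nu=n$. □

The mappings above were built for the purpose. For $m=1$, linear convergence already occurs on a test problem of [12], from an open set of starting points.

**Example 5.3** Take $m=1$ and the data of [12, Example 5.4]:

$$F(x)=\begin{pmatrix}x_1+x_1^3-10\\x_2-x_3+x_2^3+1\\x_2+x_3+2x_3^3-3\\2x_4^3\end{pmatrix},\qquad C=\Big\{x\in R^4_+\ \Big|\ \sum_ix_i\le3\Big\}.$$

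The unique solution is $x^*=(2,0,1,0)$, and $U$ is the fourth coordinate axis. Near $x^*$, the set $C$ coincides with $x^*+T$, where

$$T=\Big\{z\ \Big|\ z_2\ge0,\ z_4\ge0,\ \sum_iz_i\le0\Big\}.$$

On $T$ we have $0\le z_4\le-z_1-z_3\le\sqrt2\|z_V\|$, and $z_4=\sqrt2\|z_V\|$ at $(-1,0,-1,2)$. Hence (A3) holds, $\omega^2=1/3$, and Theorem 4.1(1) gives $Q_1\le1/2$.

We claim that, for each $\alpha\in(0,1/4)$, there is a nonempty relatively open set of starting points in $C$ for which

$$\Big|\frac{\varepsilon_{k+1}}{\varepsilon_k}-\frac12\Big|\le\alpha\quad\forall\,k\ge0. \tag{5.6}$$

Consider the projection of a vector $z$ onto $\{z'\in T\mid\langle g,z'\rangle\le\eta\}$. Let $p=(-1,0,0,1)$ and $\bar p=(0,0,-1,1)$. For $(z,g,\eta)=(p,p_V,0)$, the projection is $\bar p/2$, because

$$p-\tfrac12\bar p=\tfrac32(-1,0,0,0)+\tfrac12(1,1,1,1)+\tfrac12(0,-1,0,0).$$

The three active normals are independent and their multipliers are positive. For nearby data, the same constraints are therefore active and the projection depends smoothly on the data. In particular, it lies in the plane

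$$\Lambda=\Big\{z\ \Big|\ z_2=0,\ \sum_iz_i=0\Big\}.$$

By symmetry, all this remains true with $p$ and $\bar p$ interchanged.

Let $\phi(z)$ be the polar angle of $(-z_1,-z_3)$, so that $\phi(p)=0$ and $\phi(\bar p)=\pi/2$. This angle parametrizes the line $\Lambda\cap\{z_4=1\}$. For $z\in\Lambda$ near $p$ or $\bar p$, and data $(z,z_V,0)$, the projection $z'$ satisfies $z'_V\perp z_V$. Thus $\phi(z')=\phi(z)+\pi/2$ near $p$, and $\phi(z')=\phi(z)-\pi/2$ near $\bar p$.

Now let $\varepsilon_k$ be small and let $z=e^k/e^k_4$ be near $p$ or $\bar p$. By Lemma 4.2, $e^{k+1}/e^k_4$ is the above projection with $g=z_V+O(\varepsilon_k^{1/2})$ and $\eta=O(\varepsilon_k^{1/2})$. Consequently, $e^{k+1}\in\Lambda$ and the inequality in (5.6) holds at this index. If also $e^k\in\Lambda$, then

$$\phi(e^{k+1})=\phi(e^k)\pm\pi/2+O(\varepsilon_k^{1/2}),$$

with the sign just described.

Choose $x^0\in C$ with $\varepsilon_0$ small, $e^0_4>0$ and $e^0/e^0_4$ close to $p$. Then $e^1/e^1_4$ lies in $\Lambda$ and is close to $\bar p$. As long as the inequality in (5.6) holds, $\varepsilon_k\le(3/4)^k\varepsilon_0$, so the angular errors sum to $O(\varepsilon_0^{1/2})$. By induction, the vectors $e^k/e^k_4$ alternate forever between the chosen neighbourhoods of $p$ and $\bar p$. This proves (5.6). Hence the error bound in [12, Theorem 4.1] cannot be restricted to $C$ for the exact-Jacobian method, and the bound of Theorem 4.1(1) is sharp for this test problem.
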